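\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\PMI}{PMI}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Mb}{\overline{\mathbf{M}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Word--Context Reflection in PMI Embeddings\\ is an Inversion of Frequency Rank}
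\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context vectors have been proposed to be reflections of word vectors in half the
dimensions. We explain where this reflection comes from for embeddings obtained by
factorizing the sparse PMI matrix of a Zipfian corpus with a growing vocabulary.
The language may have any positive Lipschitz association kernel. For the positive
PMI matrix and any fixed dimension $d$, exactly $\lfloor d/2\rfloor$ coordinates are
reflected with probability tending to one, and the reflection exchanges frequency
rank $i$ with rank $V/i$, where $V$ is determined by the corpus size. In the same
limit the direction of a word vector depends only on the frequency of the word, so
these standard embeddings do not recover meaning. We then treat all larger
dimensions, obtain a Szeg\H{o} law and a scale-free law for the spectrum, and prove
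that tying weights by a half reflection is asymptotically lossless in every dimension.
\end{abstract}

\section{Introduction and Main Results}

Most word embedding methods give each word two vectors, and it is natural to ask how
the two are related. Assylbekov and Takhanov \cite{AT} proposed that the context
vector is the word vector reflected in about half of its coordinates. They found
that the pointwise mutual information (PMI) matrices of real corpora have nearly
symmetric spectra, similar to those of scale-free graphs, and they used the
reflection to tie weights.

The cause of the symmetry has remained unclear. The assumptions of \cite{AT} also
hold when word and context vectors are equal. Moreover, the PMI matrix of that model
has rank at most the embedding dimension, so its limiting eigenvalue distribution is
a point mass, which is symmetric whatever the number of reflected coordinates. We
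study instead the matrix that is computed from a corpus, in which most pairs of words
never occur. Its reflection turns out to be created by Zipf's law.

\medskip\noindent\textbf{Notation}: Vectors and matrices are bold. For matrices and
operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius
(Hilbert--Schmidt) norm. We write $x_+=\max(x,0)$ and
$\hat F(\xi)=\int F(x)e^{-\mathrm{i}\xi x}dx$. Limits are taken as the vocabulary size
$n$ grows, and for random quantities $\to$, $o(\cdot)$ and $O(\cdot)$ are meant in
probability. The positive constants $c,C$ do not depend on $n$.

\medskip
Words are numbered $1,\dots,n$ by Zipf rank. We make three assumptions.

\begin{assum}\label{as:meaning}
The meanings $\z_1,\z_2,\dots$ of the words are i.i.d.\ from a law $\mu$ with compact
support $\cZ\subset\R^r$. Their association is given by a symmetric, positive,
Lipschitz function $\kappa$ on $\cZ\times\cZ$.
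\end{assum}
\noindent The log-bilinear models of \cite{Arora,AT}, with bounded vectors,
correspond to $\kappa(\z,\z')=\exp(\z^\top\Q_0\z')$. Here the symmetric matrix $\Q_0$
may have any signature.

\begin{assum}\label{as:counts}
Let $p_i\propto i^{-s}$ be a probability distribution on the vocabulary, with
$\frac12<s\le1$. Given the meanings, the counts $N_{ij}=N_{ji}$, $i\le j$, are
independent Poisson variables with means
\[
\nu_{ij}=Tp_ip_j\,\kappa(\z_i,\z_j)=\Big(\frac{V}{ij}\Big)^{s}\kappa(\z_i,\z_j),
\qquad V:=(Tp_1^2)^{1/s}.
\]
\end{assum}
\noindent Here $T$ measures the size of the corpus. The range of $s$ includes Zipf's
law $s=1$ and the smoothed value $s=3/4$ considered in \cite{AT}. A pair of words is
seen about once when the product of their ranks is $V$.

\begin{assum}\label{as:size}
We have $n\ge V^{1/2+c}$, and $V/n$ grows faster than every power of $\log V$.
\end{assum}
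\noindent Thus every word is seen often with the most frequent words, while two rare
words seldom meet. For the text8 experiment of \cite{AT}, with $n=11{,}815$ and
window two, taking $s=1$ gives $V\approx7\cdot10^5$ and $\sqrt V\approx830$. We put
\[
L=\log(n^2/V),
\]
which is of the order of $\log n$.

The embeddings are those of Levy and Goldberg \cite{LG,LGD}. With $N_i=\sum_jN_{ij}$
and $N=\sum_iN_i$, let
\[
M_{ij}=f\Big(\log\frac{N_{ij}N}{N_iN_j}\Big)\ \text{ if }N_{ij}>0,
\qquad M_{ij}=0\ \text{ otherwise}.
\]
We allow $f(x)=x$ (sparse PMI) and $f(x)=(x-b)_+$ with $b\ge0$ (positive PMI, possibly
shifted). Order the eigenvalues of $\M$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$,
and let $\mathbf v_1,\mathbf v_2,\dots$ be orthonormal eigenvectors. The truncated SVD
in dimension $d$ gives
\[
\W=\big[\,|\lambda_1|^{1/2}\mathbf v_1,\dots,|\lambda_d|^{1/2}\mathbf v_d\,\big],
\qquad \C=\W\Q,\qquad \Q=\diag(\sgn\lambda_1,\dots,\sgn\lambda_d).
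\]
The rows $\w_i$ of $\W$ are the word vectors, and the rows $\mathbf c_i$ of $\C$ are the
context vectors. Let $d_-$ be the number of reflected coordinates. Let $\cN_+(\tau)$
and $\cN_-(\tau)$ count the eigenvalues of $\M$ above $\tau$ and below $-\tau$.

The limits are described by the following objects. Put
$g(\z)=\int\kappa(\z,\z')\,d\mu(\z')$ and
\[
\PMI(\z,\z')=\log\frac{\kappa(\z,\z')\int g\,d\mu}{g(\z)g(\z')}.
\]
For a Poisson variable $P$ with mean $\nu=e^{-su}\kappa(\z,\z')$, let
\begin{equation}\label{eq:phi}
\varphi(u;\z,\z')=e^{u/2}\,\E\Big[1_{P>0}\,f\big(\log(P/\nu)+\PMI(\z,\z')\big)\Big].
\end{equation}
Regard $\varphi(u)$ as an integral operator on $L^2(\mu)$, and define
\[
K(\xi)=\hat\varphi(\xi),\qquad t_*=\sup_\xi\|K(\xi)\|,\qquad
\Phi(t)=\frac1{4\pi}\int_\R\#\{\text{singular values of }K(\xi)\text{ above }t\}\,d\xi .
\]
For positive PMI the kernel of $K(0)$ is positive, and $\chi>0$ denotes its unit
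Perron eigenfunction.

Assumptions \ref{as:meaning}--\ref{as:size} are in force throughout. We write
$\w_i\approx\w_i'$ when $\sum_i\|\w_i-\w_i'\|^2=o(\sum_i\|\w_i\|^2)$. Our main result
is the following.

\begin{theorem}\label{th:low}
Let $\M$ be the positive PMI matrix, with any shift.
\begin{enumerate}
\item[(a)] Fix $d$. With probability tending to one, $\Q=\diag(1,-1,1,-1,\dots)$. For
a suitable choice of the signs of the eigenvectors,
\begin{equation}\label{eq:curve}
\w_i\approx\Big(\frac{2t_*\sqrt V}{iL}\Big)^{1/2}\chi(\z_i)\,
\big(\sin\pi\theta_i,\ \sin2\pi\theta_i,\ \dots,\ \sin d\pi\theta_i\big),
\qquad\theta_i=\frac{(\log(in/V))_+}{L},
\end{equation}
and the same formula with $1-\theta_i$ in place of $\theta_i$ gives $\mathbf c_i$.
\item[(b)] Let $d\to\infty$ and $d=o(L)$. Then $d_-/d\to\frac12$, and there are vectors
$\mathbf u_m\in\R^d$, $m\in\mathbb Z$, such that
$\w_i\approx i^{-1/2}\chi(\z_i)\,\mathbf u_{\lfloor\log(i/\sqrt V)\rfloor}$.
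\end{enumerate}
\end{theorem}

On the ranks between $V/n$ and $n$, the map $\theta\mapsto1-\theta$ is the inversion
$i\mapsto V/i$. So the context vector of the word of rank $i$ points along the word
vector of the word of rank $V/i$. Meaning affects only the length of a vector in
\eqref{eq:curve}, and cosine similarity ignores it. The next theorem shows that $L$ is
the order of the dimension at which the embedding catches up with the expected PMI
matrix $\Mb$, defined in Lemma~\ref{lem:conc}. The inversion persists beyond that point.

\begin{theorem}\label{th:mid}
For either choice of $f$ and every $t>0$, we have $\cN_\pm(t\sqrt V)/L\to\Phi(t)$.
If $cL\le d\le CV/n$, then the following hold.
\begin{enumerate}
\item[(a)] If $d=O(L)$, then $d_-/d\to\frac12$.
\item[(b)] $\|\W\C^\top-\Mb\|_F=o(\|\Mb\|_F)$ if and only if $d/L\to\infty$.
\item[(c)] For every $\eps>0$ there is an $R$ such that, with probability tending to one,
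\[
\sum_{|\log(i/j)|>R}(\w_i^\top\w_j)^2+\sum_{|\log(ij/V)|>R}(\w_i^\top\mathbf c_j)^2
\le\eps\|\W\W^\top\|_F^2 .
\]
\item[(d)] Let $\W_+$ and $\W_-$ consist of the unreflected and the reflected columns
of $\W$. Let $\D$ be diagonal, with $D_{ii}=1$ for $i\le\sqrt V$ and $D_{ii}=-1$
otherwise. Then
\[
\|\W_-\W_-^\top-\D\W_+\W_+^\top\D\|_F=o(\|\W\W^\top\|_F).
\]
\end{enumerate}
\end{theorem}

It was suggested in \cite{AT} that the two halves of a word vector encode semantics
and syntax. By (d), in this setting each half is a copy of the other, up to a rotation
and a change of sign for rare words. The last theorem treats the remaining dimensions
and accounts for the scale-free shape of the spectrum.

\begin{theorem}\label{th:high}
For either choice of $f$, if $d\le n$ and $dn/V\to\infty$, then $d_-/d\to\frac12$.
If also $d=o(n)$, then for every $\tau>0$
\begin{equation}\label{eq:power}
\frac{\cN_\pm(\tau\sqrt{S_d})}{d}\to\tau^{-2/s}\int g^{1/s}d\mu,
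\qquad S_d=\sum_{d<j\le n}\Big(\frac V{dj}\Big)^{s}\Big(s\log\frac{dj}V\Big)_+^2 .
\end{equation}
The empirical eigenvalue distribution of $\M/(sL\sqrt{ne^{-sL}})$ converges to a
symmetric law without atoms.
\end{theorem}

Earlier theory of PMI embeddings treats the population matrix \cite{Arora,AT},
estimation from a fixed vocabulary \cite{Dey,Fan}, or a low-rank signal with i.i.d.\
noise \cite{YS}. Karkada et al.\ \cite{Kar} derive sinusoidal embeddings from a
translation symmetry among meanings, whereas \eqref{eq:curve} needs no such symmetry.
The influence of frequency on embeddings \cite{MV,Val} and the link between PMI and
complex networks \cite{AJ} are known empirically.

The closest mathematical work is that of Catanzaro, Hazra and Garlaschelli \cite{CHG}.
For a random graph with infinite-mean vertex weights and no latent features, they find
leading eigenvalues of alternating sign and log-periodic eigenvectors. Theorem
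\ref{th:low} establishes this behaviour for an empirical PMI matrix, with an
operator-valued symbol, and determines what becomes of the latent features. We also
borrow several known ideas. Matrices depending on the product of their indices are
compared with Hankel operators in \cite{MP}. Flipped Toeplitz matrices have
asymptotically symmetric spectra \cite{Fer,MaP}. Extreme eigenvalues of convolution
kernels are governed by a Dirichlet problem \cite{KMS,Wid}. Large eigenvalues of
power-law graphs come from their hubs \cite{CLV}.

\section{Proof of Theorem \ref{th:low}}

There are three steps. We remove the sampling noise, identify what remains with a
Hankel operator in the logarithm of the rank, and compute the extreme eigenvalues of
that operator. The first two steps hold for either choice of $f$.

Put $x_i=\log(i/\sqrt V)$ and $\eta=n/V$, so that $x_i\le L/2$ and
$x_i+x_j=\log(ij/V)$. A quantity is \emph{negligible} if it is $O(\eta^cL^C)$. By
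Assumption~\ref{as:size} it is then $o(L^{-2})$. Expectations of counts are
conditional on the meanings.

\subsection{Concentration of the PMI matrix}

Define $g_n$, $\PMI_n$ and $\varphi_n$ as $g$, $\PMI$ and $\varphi$, with
$\sum_jp_j\delta_{\z_j}$ in place of $\mu$. These functions are still regarded as
kernels on $L^2(\mu)$, and $K_n=\hat\varphi_n$. Since $\sum_jp_j^2\to0$ and $\kappa$ is
Lipschitz, $\PMI_n\to\PMI$ uniformly, and hence $\varphi_n\to\varphi$.

We use the following bound of Bandeira and van Handel \cite{BvH}. Suppose that a
symmetric $n\times n$ matrix has independent centered entries bounded by $\sigma_*$, and
that the variances in each row sum to at most $\sigma^2$. Then its expected norm is at most
\begin{equation}\label{eq:bvh}
C\big(\sigma+\sigma_*\sqrt{\log n}\big).
\end{equation}

\begin{lemma}\label{lem:conc}
The function $\varphi_n$ and its local Lipschitz constant are at most $Ce^{-c|u|}$ in
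absolute value, and $|\varphi_n|\le Ce^{u/2}$. We have $\M=\Mb+\mathbf E+\mathbf R$, where
\[
\overline M_{ij}=\sqrt{V/(ij)}\;\varphi_n(x_i+x_j;\z_i,\z_j),
\]
the symmetric matrix $\mathbf E$ has independent centered entries, and
\[
\|\mathbf E\|=O(\sqrt n),\qquad\|\mathbf R\|_F^2=O(nL),\qquad\max_{i,j}|R_{ij}|=o(1).
\]
With $u=x_i+x_j$ and $v(u)=(1+u_+)^2e^{-su_+}$,
\begin{equation}\label{eq:var}
\E E_{ij}^2\le Cv(u),\qquad \E E_{ij}^4\le CL^2v(u),\qquad
\E E_{ij}^2\sim\kappa(\z_i,\z_j)s^2u^2e^{-su}\quad(u\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be Poisson with mean $\nu$, let $p$ range over a bounded set, and put
$Y=1_{P>0}f(\log(P/\nu)+p)$. Suppose that $\nu\ge1$. On $\{P\ge\nu/2\}$ we have
$|\log(P/\nu)|\le2|P-\nu|/\nu$. The complement has probability at most $e^{-\nu/8}$,
and there $|Y|\le C(1+\log\nu)$. Hence
\begin{equation}\label{eq:dense}
\E(Y-f(p))^2\le C/\nu,\qquad\E Y^4\le C\qquad(\nu\ge1).
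\end{equation}
For $\nu\le1$, summing the Poisson series gives $\E|Y|^m\le C\nu(1+|\log\nu|)^m$ for
$1\le m\le4$, and $\Var Y\sim\nu\log^2\nu$ as $\nu\to0$. The derivatives of $\E Y$ with
respect to $p$ and $\log\nu$ are at most
$\Pr(P>0)+|\E[(P-\nu)Y]|\le\min(1,\nu)+\sqrt{\nu\Var Y}$ in absolute value. So the
expectation in \eqref{eq:phi} and its local Lipschitz constant are at most
$C(1+u_+)e^{-su_+}$. The bounds on $\varphi_n$ follow because $s>\frac12$.

Let $\nu_i=\E N_i$ and $\nu_\bullet=\E N$. Replacing $N_i,N_j,N$ by their expectations
in the definition of $\M$ gives
\[
M^\circ_{ij}=1_{N_{ij}>0}\,f\big(\log(N_{ij}/\nu_{ij})+\PMI_n(\z_i,\z_j)\big).
\]
Then $\E\M^\circ=\Mb$, and $\mathbf E=\M^\circ-\Mb$ satisfies \eqref{eq:var} by the first
paragraph. Capping the counts at $V^2$ changes nothing with probability tending to one,
and changes the means and variances by less than $e^{-V}$. The entries are then
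$O(L)$, so \eqref{eq:bvh} gives $\|\mathbf E\|=O(\sqrt n)$.

Since $\nu_i\ge\nu_{i1}\ge c\eta^{-s}$, Chernoff's bound shows that, with probability
tending to one, $N_i\le2\nu_i$ and $|\log(N_i/\nu_i)|^2\le CL/\nu_i$ for all $i$, and
likewise for $N$. As $f$ is $1$-Lipschitz, $\mathbf R=\M-\M^\circ$ satisfies
\[
R_{ij}^2\le CL\,1_{N_{ij}>0}\,\big(\nu_i^{-1}+\nu_j^{-1}+\nu_\bullet^{-1}\big).
\]
Row $i$ contains at most $N_i$ positive counts. Both bounds on $\mathbf R$ follow.
\end{proof}

\begin{remark}\label{rem:dense}
Missing pairs are necessary for the half law. Let $m\to\infty$ and $m=o(\sqrt V)$. By
\eqref{eq:dense}, the leading $m\times m$ block of $\M$ is within $o(m)$ of
$[f(\PMI(\z_i,\z_j))]$ in Frobenius norm. Take $\mu$ uniform on the unit sphere,
$\kappa=\exp(\z^\top\z')$ and $f(x)=x$. Then $g>1$ is constant and
$\PMI=\z^\top\z'-\log g$. The block has $r$ eigenvalues $(1+o(1))m/r$, one eigenvalue
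$-(1+o(1))m\log g$, and no others of order $m$. Its embedding in dimension $r+1$
reflects a single coordinate.
\end{remark}

\subsection{PMI as a Hankel operator}

On $L^2(\R\times\cZ,\,dx\,d\mu)$ define the self-adjoint operator
\[
(HF)(x)=\int_\R\varphi_n(x+y)F(y)\,dy,\qquad\text{so that}\qquad
\widehat{HF}(\xi)=K_n(\xi)\hat F(-\xi).
\]
Let $H_L$ be its compression to functions supported on $x\le L/2$. It is a
Hilbert--Schmidt operator, and $\|H_L\|\le\sup_\xi\|K_n(\xi)\|=t_*+o(1)$. Put
$x_0=\lfloor\log(\eta^{-1/2}/\sqrt V)\rfloor$, which is less than $-L/2$.

\begin{lemma}\label{lem:hankel}
There is a partial isometry $J:\R^n\to L^2([x_0,L/2]\times\cZ)$ of rank
$O(L\eta^{-1/8})$ such that
\[
\|\Mb/\sqrt V-J^*H_LJ\|_F\qquad\text{and}\qquad\|H_L-JJ^*H_LJJ^*\|_F
\]
are negligible. Suppose that $F$ vanishes for $x<x_0$, is bounded by $C$, and is
$C$-Lipschitz on each strip $[m,m+1)\times\cZ$, $m\in\mathbb Z$. Then $J^*F$ is at
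negligible distance from $(i^{-1/2}F(x_i,\z_i))_i$, uniformly in $F$.
\end{lemma}

\begin{proof}
Since $|\varphi_n(u)|\le Ce^{u/2}$, deleting the rows and columns with $x<x_0$ changes
$\Mb/\sqrt V$ and $H_L$ by $O(\eta^{1/4})$ in Frobenius norm. Divide
$[x_0,L/2]\times\cZ$ into $O(L\eta^{-1/8})$ product cells of diameter at most
$\delta=\eta^{1/(8r+8)}$, each inside one strip. Let $m_a$ be the measure of the cell
$a$, and let $m_a'$ be the sum of $1/i$ over the words with $(x_i,\z_i)\in a$. These
words have $i\ge c\eta^{-1/2}$. With respect to the random meanings, $m_a'$ therefore
has mean $m_a+O(\eta^{1/2})$ and variance $O(\eta^{1/2})$. Thus
\begin{equation}\label{eq:mass}
\sum_a\big(\sqrt{m_a}-\sqrt{m_a'}\big)^2\le\sum_a|m_a-m'_a|=O(L\eta^{1/8}).
\end{equation}
Both total masses are $O(L)$. Replacing the kernel on each pair of cells $a,a'$ by one
of its values $\varphi_{aa'}$ costs $O(\delta L)$ in Frobenius norm. After this
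replacement $H_L$ has the matrix $[\varphi_{aa'}\sqrt{m_am_{a'}}]$ in the orthonormal
system $m_a^{-1/2}1_a$. Likewise $\Mb/\sqrt V$ has the matrix
$[\varphi_{aa'}\sqrt{m'_am'_{a'}}]$ in the orthonormal system
$((im_a')^{-1/2}1_{(x_i,\z_i)\in a})_i$. By \eqref{eq:mass} the two matrices differ
negligibly, and cells with $m_am'_a=0$ may be dropped.

Let $J$ map the second system to the first and vanish on its orthogonal complement.
This proves the two estimates. For the last claim, replace $F$ by a constant on each
cell and apply \eqref{eq:mass} again.
\end{proof}

By Lemmas \ref{lem:conc} and \ref{lem:hankel} and Weyl's inequality,
\begin{equation}\label{eq:transfer}
\|\M/\sqrt V-J^*H_LJ\|\ \text{ is negligible},
\end{equation}
and the ordered eigenvalues of $\M/\sqrt V$ and $H_L$ of each sign, padded with zeros,
differ negligibly. The rest of this section is deterministic given these estimates.

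\subsection{The extreme eigenvalues alternate in sign}

Now let $f(x)=(x-b)_+$, so that $\varphi_n>0$. By the Perron--Frobenius theorem for
positive kernels, $t_n=\|K_n(0)\|$ is a simple eigenvalue of $K_n(0)$, with a positive
unit eigenfunction $\chi_n$, and all other eigenvalues are smaller in modulus. The same
holds for $K(0)$, and $\chi$ is Lipschitz. By dominated convergence $K_n\to K$ together
with all derivatives in $\xi$. So $\chi_n\to\chi$, and the constants below are uniform
in $n$. For real $F$ put
\[
\cE_\pm(F)=t_n\|F\|^2\mp\langle F,HF\rangle .
\]
Call the positive eigenvalues of $H_L$, in decreasing order, $h_1,h_3,\dots$, and the
negative ones, in increasing order, $h_2,h_4,\dots$.

\begin{lemma}\label{lem:edge}
We have $t_n\to t_*$, and there is a $\beta>0$ such that, uniformly for $k=o(L)$,
\begin{equation}\label{eq:edge}
|h_k|=t_n-(\beta+o(1))\,\pi^2k^2/L^2 .
\end{equation}
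Moreover, for each $\eps>0$ and each sign there is a linear map $F\mapsto y\in H^1(\R)$,
with $y$ even for $+$ and odd for $-$, such that for large $n$
\begin{equation}\label{eq:coercive}
\beta\|y'\|^2\le(1+\eps)\,\cE_\pm(F),\qquad\|F-\chi_ny\|^2\le C_\eps\,\cE_\pm(F).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The symbol near zero.} The probability densities proportional to
$u\mapsto\varphi_n(u;\z,\z')$ are bounded below on $[0,1]$, uniformly in $\z,\z'$. Their
characteristic functions thus have modulus at most $1-c\min(\xi^2,1)$. Comparing
kernels, we get
\begin{equation}\label{eq:gap}
\|K_n(\xi)\|\le t_n\big(1-c\min(\xi^2,1)\big).
\end{equation}
In particular $t_n\to t_*$. The kernel of $K_n(\xi)$ is symmetric, so
$K_n(-\xi)=\overline{K_n(\xi)}=K_n(\xi)^*$. For small $\xi$ the top singular value
$t(\xi)$ is simple, smooth and even. Hence $t(\xi)=t_n-\beta_n\xi^2+O(\xi^4)$, where
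$\beta_n\to\beta$, and $\beta>0$ by \eqref{eq:gap}.

Let $\zeta_\xi$ be a smooth unit top eigenvector of $K_n(\xi)\overline{K_n(\xi)}$ with
$\zeta_0=\chi_n$. The vector $K_n(\xi)\overline{\zeta_\xi}$ lies in the same eigenspace.
We can therefore adjust the phase so that
$K_n(\xi)\overline{\zeta_\xi}=t(\xi)\zeta_\xi$. This equation determines $\zeta_\xi$ up to
sign, so $\zeta_{-\xi}=\overline{\zeta_\xi}$. Consequently
$\zeta_\xi=\chi_n+\mathrm i\xi\psi+O(\xi^2)$ for a real $\psi\in L^2(\mu)$.

\emph{Proof of \eqref{eq:coercive}.} For real $F$, Plancherel's theorem gives
\[
2\pi\,\cE_\pm(F)=\int\Big(t_n\|\hat F\|^2\mp
\operatorname{Re}\big\langle\hat F,K_n\overline{\hat F}\big\rangle\Big)d\xi .
\]
For $|\xi|\le\xi_0$, with $\xi_0$ small, write $\hat F=a\zeta_\xi+\rho$ with
$\rho\perp\zeta_\xi$. The cross terms vanish, since
$K_n(\xi)^*\zeta_\xi=t(\xi)\overline{\zeta_\xi}$. For the sign $+$ the integrand is
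\begin{equation}\label{eq:form}
(t_n-t(\xi))(\operatorname{Re}a)^2+(t_n+t(\xi))(\operatorname{Im}a)^2+\Delta,
\qquad c\|\rho\|^2\le\Delta\le C\|\rho\|^2 .
\end{equation}
For the sign $-$, the real and imaginary parts change places. For $|\xi|>\xi_0$ the
integrand is at least $c\xi_0^2\|\hat F\|^2$ by \eqref{eq:gap}.

Let $\hat y=\operatorname{Re}a$ for $+$ and $\hat y=\mathrm i\operatorname{Im}a$ for $-$
on $[-\xi_0,\xi_0]$, and let $\hat y=0$ elsewhere. As $a(-\xi)=\overline{a(\xi)}$, the
function $y$ is real and has the stated parity. If $\xi_0$ is small in terms of $\eps$,
then \eqref{eq:form} and $\|\zeta_\xi-\chi_n\|\le C|\xi|$ give \eqref{eq:coercive}.

\emph{Upper bound for $t_n-|h_k|$.} Use the sign $+$ for odd $k$ and $-$ for even $k$,
and put $\omega=\pi k/L\to0$. Let $q$ be a unit vector in the span of
\[
\sin\big(\pi m(x/L+\tfrac12)\big)\,1_{|x|\le L/2},\qquad m\le k,\quad m\equiv k\pmod2 .
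\]
Then $\hat q$ is real for odd $k$ and imaginary for even $k$, and $\|q'\|\le\omega$. The
function $F=\chi_nq+\psi q'$ is supported on $|x|\le L/2$ and has norm $1+o(1)$. Also
$\hat F=(\zeta_\xi+O(\xi^2))\hat q$ for small $\xi$. By \eqref{eq:form},
\[
\cE_\pm(F)\le(\beta+o(1))\,\omega^2+C\int_{|\xi|>\sqrt\omega}\xi^2|\hat q|^2d\xi .
\]
The distribution $q''$ is the sum of a function of norm at most $\omega^2$ and two point
masses of size at most $\omega\sqrt{2k/L}\le\omega^{3/2}$. So the last integral is
$O(\omega^{5/2})$. The min--max principle gives $t_n-|h_k|\le(\beta+o(1))\omega^2$.

\emph{Lower bound.} If $F$ vanishes for $x>L/2$, then \eqref{eq:coercive} and the
parity of $y$ give $\int_{|x|>L/2}y^2\le2C_\eps\cE_\pm(F)$. Hence, for some
$\gamma=\gamma(\eps)>0$,
\[
\beta\Big(\|y'\|^2+\gamma^2\int_{|x|>L/2}y^2\Big)\le(1+2\eps)\,\cE_\pm(F).
\]
The bracket is the energy of a square well. Its $k$th eigenfunction is even for odd $k$
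and odd for even $k$. Its $k$th eigenvalue is $\omega_k^2$, where
$\omega_kL+2\arcsin(\omega_k/\gamma)=\pi k$, so that $\omega_k\ge\pi k/(L+\pi/\gamma)$.

On the span of the eigenfunctions for $h_k,h_{k-2},\dots$ we have
$\cE_\pm(F)=o(\|F\|^2)$ by the upper bound, and so $\|y\|=(1+o(1))\|F\|$. The min--max
principle among functions of the given parity yields
$(1+2\eps)(t_n-|h_k|)\ge(\beta-o(1))\omega_k^2$. Now let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Negligible errors are $o(L^{-2})$, so \eqref{eq:edge} also holds for the eigenvalues of
$\M/\sqrt V$, labelled in the same way. For fixed $d$, the $d$ eigenvalues of largest
modulus are thus those labelled $1,\dots,d$, in this order, and their signs alternate.
If $d\to\infty$ and $d=o(L)$, the leading $d$ eigenvalues include all labels below
$(1-\eps)d$ and none above $(1+\eps)d$, for every $\eps>0$. Hence $d_-/d\to\frac12$.

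Put $F_k=J\mathbf v_k$ for $k\le d$. By \eqref{eq:transfer} and the eigenvalue equation,
$\|\mathbf v_k-J^*F_k\|$ is negligible, and
$\cE_{\sgn\lambda_k}(F_k)=t_n-|\lambda_k|/\sqrt V+o(L^{-2})$. Let $y_k$ be the function
that \eqref{eq:coercive} assigns to $F_k$.

For (b), we have $\|F_k-\chi y_k\|=o(1)$ and $\|y_k'\|=o(1)$ uniformly in $k\le d$. By
Poincar\'e's inequality we may replace $y_k$ by its average on each interval $[m,m+1)$.
We may also set it to zero for $x<x_0$, where $F_k$ vanishes. The last claim of Lemma
\ref{lem:hankel} now gives (b).

For (a), put $Y_k(\theta)=\sqrt L\,y_k(L(\theta-\frac12))$. These functions are
asymptotically orthonormal, their mass outside $[0,1]$ tends to zero, and
$\|Y_k'\|^2\le(1+\eps)\pi^2k^2+o(1)$. So they are precompact in $L^2(\R)$. Their limit
points do not depend on $\eps$, because $\|F_k-\chi y_k\|\to0$ for every $\eps$. Any
limit is therefore an orthonormal family in $H^1_0[0,1]$ with $\|Y_k'\|^2\le\pi^2k^2$.
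By induction on $k$, it is $Y_k=\pm\sqrt2\sin\pi k\theta$. Lemma \ref{lem:hankel} and
$|\lambda_k|\sim t_*\sqrt V$ give \eqref{eq:curve}. The formula for $\mathbf c_i$ follows
from $\sin\pi k(1-\theta)=(-1)^{k+1}\sin\pi k\theta$.
\end{proof}

\section{Proof of Theorem \ref{th:mid}}

\subsection{A symmetric Szeg\H{o} law}

For $k\ge2$,
\[
\Tr H_L^k=\int_{(-\infty,L/2]^k}\Tr\big[\varphi_n(u_1)\cdots\varphi_n(u_k)\big]\,
dy_1\cdots dy_k,\qquad u_m=y_m+y_{m+1},\quad y_{k+1}=y_1 .
\]
For odd $k$ the linear map $y\mapsto u$ is invertible, so the trace is $O(1)$. For even
$k$ the $u_m$ satisfy the single relation $u_1-u_2+\dots-u_k=0$. Given
$u_1,\dots,u_{k-1}$, the variable $y_1$ ranges over an interval of length
$(L+O(\sum_m|u_m|))_+$. Dominated convergence and Fourier inversion give
\[
\frac1L\Tr H_L^k\to\frac1{2\pi}\int\Tr\big(K(\xi)K(\xi)^*\big)^{k/2}d\xi .
\]
The spectra are uniformly bounded, so the moments determine the limit. With
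$\sigma_m(\xi)$ the singular values of $K(\xi)$, we obtain the weak convergence
\begin{equation}\label{eq:szego}
\frac1L\sum_{h\in\operatorname{spec}H_L}h^2\delta_h\ \to\
\frac1{4\pi}\int\sum_m\sigma_m(\xi)^2\big(\delta_{\sigma_m(\xi)}+\delta_{-\sigma_m(\xi)}\big)d\xi .
\end{equation}
By Lemma \ref{lem:hankel} the same holds for $\A=\Mb/\sqrt V$. In particular
$\|\A\|_F^2$ is of order $L$.

The limit has no atom at zero, and we claim that it has no other atoms. The operators
$K(\xi)K(-\xi)$ are compact and analytic in a strip around $\R$, and they tend to zero
as $\xi\to\pm\infty$. By the analytic Fredholm theorem, a given $t>0$ is a singular
value of $K(\xi)$ only for a discrete set of $\xi$. This proves the claim, and shows
that $\Phi$ is continuous. Since $K$ is analytic and nonzero, $\Phi(0+)=\infty$. Since
$\|K(\xi)\|$ is continuous and vanishes at infinity, $\Phi$ is strictly decreasing on
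$(0,t_*]$.

Now \eqref{eq:transfer} and \eqref{eq:szego} give $\cN_\pm(t\sqrt V)/L\to\Phi(t)$.
Passing to a subsequence, assume that $d/L\to\delta\in(0,\infty]$. If $\delta<\infty$,
then $|\lambda_d|/\sqrt V$ tends to the solution $t$ of $2\Phi(t)=\delta$, and (a) follows.

\subsection{Geometry of the embedding}

If $\delta<\infty$, every matrix of rank $d$ is at squared distance at least $cL$ from
$\A$, because $\Phi(0+)=\infty$. Let $\delta=\infty$. By \eqref{eq:szego}, for each
$\eps>0$ there is a matrix $\mathbf B$ of rank $O(L)\le d$ with
$\|\Mb-\mathbf B\|_F\le\eps\sqrt{VL}$. The matrix $\mathbf X=\W\C^\top-\mathbf B$ has rank
at most $2d$. The optimality of the truncated SVD gives
\[
\|\mathbf X\|_F^2\le2\langle\mathbf X,\M-\mathbf B\rangle
\le2\|\mathbf X\|_F\big(\eps\sqrt{VL}+\|\mathbf R\|_F+\sqrt{2d}\,\|\mathbf E\|\big).
\]
Since $dn=O(V)$, Lemma \ref{lem:conc} shows that the last two terms in the bracket are
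$o(\sqrt{VL})$. This proves (b).

We next claim that for each $\eps>0$ there is a Lipschitz function $G$, vanishing on a
neighbourhood of $(-\infty,0]$, such that with probability tending to one
\begin{equation}\label{eq:filter}
\big\|\W_\pm\W_\pm^\top/\sqrt V-G(\pm\A)\big\|_F\le\eps\sqrt L .
\end{equation}
Recall that a Lipschitz function of symmetric matrices is Lipschitz in the Frobenius
norm. If $\delta=\infty$, take $G(x)=(x-\eps')_+$ with $\eps'$ small, and use (b) and
\eqref{eq:szego}. If $\delta<\infty$, let $G(x)=0$ for $x\le t-\eps'$ and $G(x)=x$ for
$x\ge t+\eps'$, with $G$ linear in between. By the continuity of $\Phi$, the bound holds
with $\M/\sqrt V$ in place of $\A$ and $\eps/2$ in place of $\eps$. Finally,
$G(\pm\M/\sqrt V)-G(\pm\A)$ has norm $o(1)$ and rank $O(L)$. This proves
\eqref{eq:filter}. Note that $\|\W\W^\top\|_F^2$ is of order $VL$ in both cases.

The matrix $\D\A\D+\A$ is supported on the pairs for which $x_i$ and $x_j$ have the same
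sign. Therefore
\[
\|\D\A\D+\A\|_F^2\le C\sum_{i,j}(ij)^{-1}e^{-c|x_i|-c|x_j|}=O(1).
\]
Hence $\|\D G(\A)\D-G(-\A)\|_F=O(1)$, and (d) follows from \eqref{eq:filter}.

For (c), \eqref{eq:filter} approximates $\W\W^\top/\sqrt V$ by the even function
$G(x)+G(-x)$ of $\A$, and $\W\C^\top/\sqrt V$ by the odd function $G(x)-G(-x)$. Divide
each function by $x$ and apply the Weierstrass theorem. This replaces it by a polynomial
of the same parity without constant term, at a further cost of $\eps\|\A\|_F$.

Let $\A_0$ keep only the entries of $\A$ with $|x_i+x_j|\le R_0$. The decay of
$\varphi_n$ gives $\|\A-\A_0\|_F\le Ce^{-cR_0}\sqrt L$. The Schur test with weights
$i^{-1/2}$ gives $\|\A\|,\|\A_0\|\le C$. For large $R_0$ we may thus evaluate the
polynomials at $\A_0$, at a cost of $\eps\sqrt L$. But $\A_0^k$ is supported on
$|x_i-x_j|\le kR_0$ for even $k$, and on $|x_i+x_j|\le kR_0$ for odd $k$. This proves (c).
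\qed

\section{Proof of Theorem \ref{th:high}}

At these scales the sampling noise dominates. A perturbation of rank $k$ changes
$\cN_\pm$ by at most $k$, and a perturbation of norm $\epsilon$ moves the eigenvalues by
at most $\epsilon$. A matrix with squared Frobenius norm $o(dS)$ is the sum of a matrix of
rank $o(d)$ and a matrix of norm $o(\sqrt S)$. By Lemmas \ref{lem:conc} and
\ref{lem:hankel}, $\Mb+\mathbf R$ is within $o(\sqrt V)$ in Frobenius norm of a matrix of
rank $o(V/n)$. We may therefore replace $\M$ by $\mathbf E$ when counting to accuracy
$o(d)$ at a scale $\sqrt S$, provided that $d\ge V/n$ and $dS\ge cV$.

\subsection{The power-law tail}

Let $dn/V\to\infty$ and $d=o(n)$, and put $S=S_d$ and $u_0=\log(d^2/V)$. Then
\[
S\sim\frac Vd\int_{(u_0)_+}^{\log(dn/V)}s^2u^2e^{(1-s)u}\,du .
\]
The integrand is nondecreasing and the length of the interval tends to infinity. Hence
\begin{equation}\label{eq:S}
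V/d=o(S),\qquad d\,v(u_0)=o(S),
\end{equation}
and for each fixed $A$ the terms with $j\le A\max(d,V/d)$ contribute $o(S)$ to $S$. In
particular $S$ exceeds every power of $L$. We also use that $v(u')\le Cv(u)$ for $u'\ge u$.

Fix a small $\eps$ and a large $A$. Delete the words $i\le\eps d$, which is a
perturbation of rank at most $2\eps d$. Split the others into $I=(\eps d,Ad]$ and
$I'=(Ad,n]$. By \eqref{eq:var} and \eqref{eq:S}, the block of $\mathbf E$ on $I\times I$
has squared Frobenius norm $O(d^2v(u_0))=o(dS)$. In the block on $I'\times I'$, the
variances in each row sum to at most
\[
C\sum_{j>Ad}v\big(\log(Adj/V)\big)\le C(A^{-s}+o(1))S,
\]
with $C$ independent of $A$. By \eqref{eq:bvh}, with the counts capped as before, the
expected norm of this block is at most $C(A^{-s/2}+o(1))\sqrt S$.

There remains the bipartite matrix formed by the block $\mathbf B$ on $I\times I'$ and its
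transpose. Its nonzero eigenvalues are plus and minus the singular values of
$\mathbf B$. The matrix $\E\mathbf B\mathbf B^\top$ is diagonal. By \eqref{eq:var} and the
law of large numbers for the $\z_j$, its entries are $(g(\z_i)(d/i)^s+o(1))S$, uniformly
in $i\in I$. By independence,
\[
\E\|\mathbf B\mathbf B^\top-\E\mathbf B\mathbf B^\top\|_F^2
\le\sum_j\sum_{i\ne i'}\E B_{ij}^2\,\E B_{i'j}^2+\sum_{i,j}\E B_{ij}^4
=O\big(dS\,(d\,v(u_0)+L^2)\big)=o(dS^2).
\]
By the Hoffman--Wielandt inequality, the squared singular values of $\mathbf B/\sqrt S$
have the same limiting distribution as the numbers $g(\z_i)(d/i)^s$, $i\in I$. For large
$A$, the number of these above $\tau^2$ is
$d\,(\tau^{-2/s}\int g^{1/s}d\mu+O(\eps)+o(1))$. Letting $A\to\infty$ and $\eps\to0$
proves \eqref{eq:power}. The limit is continuous in $\tau$, takes every positive value,
and is the same for both signs. Hence $d_-/d\to\frac12$.

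\subsection{The bulk}

We use the limit theorem for Wigner-type matrices \cite{Zhu}. Let a symmetric
$m\times m$ matrix have independent centered entries with variances
$(\Sigma(\omega_i,\omega_j)+o(1))/m$, and with fourth moments summing to $o(m)$. Suppose
that $\Sigma$ is continuous on a compact space and that the empirical law of the
$\omega_i$ tends to $\rho$. Then the eigenvalue distribution converges to a symmetric
law. Its Stieltjes transform at $\zeta$ is $\int G\,d\rho$, where $\operatorname{Im}G>0$ and
\[
-1/G(\omega)=\zeta+\int\Sigma(\omega,\omega')G(\omega')\,d\rho(\omega').
\]
If $\Sigma\ge c$, taking imaginary parts gives
$|G|\le(c\int\operatorname{Im}G\,d\rho)^{-1}$. So $\int\operatorname{Im}G\,d\rho\le c^{-1/2}$,
and the law has no atoms.

Put $S=s^2L^2ne^{-sL}$, so that $nS\ge cV$. Apply the theorem to the block of
$\mathbf E/\sqrt S$ on the words $i>\eps n$, with $\omega_i=(i/n,\z_i)$. By
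\eqref{eq:var}, $\Sigma(\omega_i,\omega_j)=(1-\eps)(n^2/ij)^s\kappa(\z_i,\z_j)\ge c$, and
the fourth moments sum to $O(e^{sL})=o(n)$. By interlacing, the eigenvalue distribution
functions of this block and of the whole matrix differ by $O(\eps)$. Letting $\eps\to0$,
we obtain a limit that is symmetric and has no atoms. It follows that
$\sup_{\tau\ge0}|\cN_+(\tau)-\cN_-(\tau)|=o(n)$ and that all multiplicities are $o(n)$.
Hence $d_-/d\to\frac12$ whenever $d\ge cn$. A general sequence $d$ reduces to the two
cases above by passing to subsequences. \qed

\begin{remark}
The function $\Sigma$ is the variance profile of a sparse random graph with power-law
expected degrees. This explains the resemblance to such graphs noticed in \cite{AT}.
\end{remark}

\section{Weight tying in PMI factorization}

Measure a factorization by the part of $\M$ that it explains,
$\|\M\|_F^2-\|\M-\W\C^\top\|_F^2$, where $\W$ and $\C$ are now arbitrary $n\times d$
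matrices. Let $\Gamma_d$ be the maximum of this quantity. Let $\Gamma_d^{\rm half}$ be the
maximum under the tie $\C=\W\diag(1,-1,1,\dots)$, and $\Gamma_d^{\rm equal}$ the maximum
under the usual tie $\C=\W$. Both ties halve the number of parameters.

\begin{corollary}
For either choice of $f$ and every sequence $1\le d\le n$, we have
$\Gamma_d^{\rm half}/\Gamma_d\to1$. For positive PMI and fixed $d$, the two are equal with
probability tending to one. In contrast, $\Gamma_d^{\rm equal}/\Gamma_d\to\frac12$ when
$d/L\to\infty$ and $d=O(V/n)$.
\end{corollary}

\begin{proof}
By the Eckart--Young theorem, $\Gamma_d=\sum_{k\le d}\lambda_k^2$. By the
Hoffman--Wielandt inequality, the maximum under a tie with $a$ plus signs and $a'$ minus
signs is the sum of the squares of the $a$ leading positive and the $a'$ leading negative
eigenvalues. So the equality for fixed $d$ follows from Theorem \ref{th:low}(a). For the
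limits, it suffices to treat three cases along subsequences.

If $d=o(L)$, Theorem \ref{th:mid} provides $d$ eigenvalues of each sign with modulus
$(t_*-o(1))\sqrt V$, while $\|\M\|\le(t_*+o(1))\sqrt V$.

If $d/L\to\delta\in(0,\infty)$ or $dn/V\to\infty$, then $d_-/d\to\frac12$. The half tie
then accommodates the leading $(1-o(1))d$ eigenvalues.

If $d/L\to\infty$ and $d=O(V/n)$, Theorem \ref{th:mid}(b) gives
$\Gamma_d\sim\Gamma_{2d}\sim\|\Mb\|_F^2$. By \eqref{eq:szego} and \eqref{eq:transfer}, the
leading $\lfloor d/2\rfloor$ eigenvalues of each sign contribute at least
$(\frac12-o(1))\|\Mb\|_F^2$. The leading $d$ eigenvalues of the two signs together
contribute at most $\Gamma_{2d}$. Both limits follow.
\end{proof}

\section{Conclusion}

In PMI embeddings of a Zipfian corpus, the half reflection is produced by the boundary
$ij=V$ between pairs of words that are seen and pairs that are not. It appears for every
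language in our model and justifies tying weights by a half reflection. The same
mechanism removes meaning from the directions of word vectors when the dimension is
small compared with $\log n$.

The results have three limitations. They concern SVD embeddings of independent counts,
and say nothing about the optimum of the skip-gram loss, which weights pairs by
frequency. Theorems \ref{th:low} and \ref{th:mid} are asymptotic in $L$, which is only
about five for text8, so they do not predict a complete loss of meaning at that size.
Finally, when $d/L\to\infty$ and $d=O(V/n)$, we have proved that the two halves have
matching Gram matrices and that tying is asymptotically lossless, but not that the
count $d_-/d$ tends to $\frac12$.

\end{document}
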